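\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{mathtools}

\newcommand{\bo}{\mathbf{o}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbot}{\boldsymbol{\bot}}
\newcommand{\btop}{\boldsymbol{\top}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\regret}{regret}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
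\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf No-regret algorithms with optimal ratios for maximization\\ with decreasing differences on bounded posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a nonnegative function with decreasing differences on $P^n$ can be maximized, offline or online, for every finite poset $P$ with distinct least and greatest elements.
The optimal ratio depends only on the width $w$ of $P$: it is $1/(1+\sqrt{2-2/w})$ for $w\ge2$ and $1/2$ for chains.
An algorithm running in time polynomial in $n$ and $\abs{P}$ attains this ratio with approximate regret $O(\sqrt{nT\log\abs{P}})$, and any larger constant requires exponentially many value queries.
In particular, we obtain the ratio $\sqrt2-1$ for nonnegative submodular functions on products of arbitrary, explicitly given finite lattices.
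Nonnegativity is needed only at the bottom and the top, and under this weaker assumption $\sqrt2-1$ is optimal even over distributive lattices.
The same method gives a polynomial-time no $1/2$-regret algorithm for nonnegative set functions that are supermodular within given groups, of any size, and submodular across them.
\end{abstract}

\section{Introduction}
\emph{Decreasing differences} express that several decisions are substitutes for one another~\cite{Topkis1978}.
Suppose that the $j$th decision takes its value in a finite poset $P_j$, and let $\caP=P_1\times\dots\times P_n$ carry the coordinatewise order.
Write $\bx[j\gets z]$ for the vector $\bx$ with its $j$th entry replaced by $z$.
A function $f:\caP\to\bbR$ has decreasing differences if
\begin{align}\label{eq:dd}
f(\bx[j\gets z'])-f(\bx[j\gets z])\ \ge\ f(\by[j\gets z'])-f(\by[j\gets z])
\end{align}
whenever $\bx\le\by$ in $\caP$ and $z\le z'$ in $P_j$.
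For $P_j=\{0,1\}$ this is submodularity.
Every submodular function on a product of lattices satisfies \eqref{eq:dd}, whether the factors are chains, subspace lattices, or partition lattices.
So does every set function whose complementarities are confined to disjoint groups $V_1,\dots,V_n$, with $P_j=2^{V_j}$.
We assume throughout that each $P_j$ is \emph{bounded}, meaning that it has a least element $\bot$ and a greatest element $\top\neq\bot$.

In the \emph{online} problem, a player picks $\bx_t\in\caP$ in each round $t\in[T]$, possibly at random.
The player then earns $f_t(\bx_t)$ and obtains a value oracle for $f_t:\caP\to[0,1]$, a function with decreasing differences.
The adversary may be \emph{adaptive}: $f_t$ can depend on all earlier rounds, but not on the random draw of round $t$.
For a ratio $\rho\in(0,1]$, the \emph{$\rho$-regret} is
\begin{align}
\regret_\rho(f_1,\dots,f_T)=\rho\max_{\bo\in\caP}\sum_{t\in[T]}f_t(\bo)-\sum_{t\in[T]}f_t(\bx_t).
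\end{align}
We seek the largest $\rho$ for which an efficient player can make its expectation sublinear in $T$.

The answer is known when the factors are totally ordered.
For set functions, the double greedy algorithm~\cite{Buchbinder2015} has the optimal ratio $1/2$~\cite{Feige2011}, and Roughgarden and Wang~\cite{Roughgarden2018} attained this ratio online.
It persists on products of chains, both offline~\cite{Niazadeh2020} and online~\cite{Niazadeh2021}.
Soma~\cite{Soma2019} treated $k$ incomparable labels in his work on online $k$-submodular maximization.
He reduced that problem to a \emph{selection game}, played in one coordinate against an adversary who hides part of the payoff.
His game, however, has $k$ maximal labels and relies on pairwise monotonicity, a constraint on the marginal values within a coordinate.
This raises the question of what can be achieved from the order structure alone, and which feature of the order matters.

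\subsection{Our contribution}
We show that the only feature that matters is the \emph{width}, the largest size of an antichain.
For an integer $w\ge2$, put
\begin{align}\label{eq:rho}
\lambda_w=\sqrt{2-\frac2w},\qquad \rho_w=\frac1{1+\lambda_w},
\end{align}
and let $\rho_1=1/2$.
Thus $\rho_2=1/2$, $\rho_3=2\sqrt3-3\approx0.464$, and $\rho_w$ decreases to $\sqrt2-1\approx0.414$.
Except in the last item below, the posets are given explicitly, and polynomial time means polynomial in $\sum_j\abs{P_j}$.

\begin{itemize}
\item For bounded posets of width at most $w$, we give a polynomial-time online algorithm with expected $\rho_w$-regret at most $2\sqrt{T\ln\abs{\caP}}$ (Corollary~\ref{cor:online}).
We also give a deterministic offline $\rho_w$-approximation algorithm, which needs $f$ to be nonnegative only at the bottom and the top of $\caP$ (Theorem~\ref{thm:offline}).
In particular, the ratio $\sqrt2-1$ is attainable for nonnegative submodular functions on products of arbitrary finite lattices.
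We are not aware of an earlier constant ratio in this generality, even offline.

\item For \emph{every} bounded poset $P$ of width $w$, the ratio $\rho_w+\varepsilon$ for nonnegative functions with decreasing differences on $P^n$ requires exponentially many queries (Theorem~\ref{thm:oracle} and Remark~\ref{rem:hard}).
For a sufficiently wide fixed poset, the ratio $\sqrt2-1+\varepsilon$ is NP-hard even for explicit sums of functions of two variables (Theorem~\ref{thm:np}).

\item For each $w\ge2$, the ratio $\rho_w$ is also optimal for \emph{submodular} functions on powers of a distributive lattice of width $w$, if nonnegativity is assumed only at the bottom and the top (Theorem~\ref{thm:lattice}).
This assumption suffices for double greedy on chains, so its guarantee does not extend to all distributive factors.

\item For set functions that are supermodular within given groups and submodular across them, we obtain expected $1/2$-regret at most $\sqrt{2\abs{V}T}$, where $V$ is the ground set (Theorem~\ref{thm:cluster}).
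Here the time is polynomial in $\abs V$, however large the groups are.
This class contains all submodular and all supermodular set functions, so the ratio is optimal.
\end{itemize}

For example, consider nonnegative set functions that are submodular across groups of size $k$ and arbitrary within them.
By Sperner's theorem, the first two items give the exact threshold $\rho_w$ with $w=\binom{k}{\lfloor k/2\rfloor}$.
Complementarities within disjoint pairs cost nothing, triples lower the threshold to $2\sqrt3-3$, and no fixed group size lowers it below $\sqrt2-1$.

One case remains open.
For submodular functions that are nonnegative \emph{everywhere}, the best ratio valid for all finite lattices lies in $[\sqrt2-1,1/2]$, and we do not determine it.

Our algorithm solves a selection game on a poset.
The key observation is that the hidden part of the payoff is Lipschitz for a distance that the player can compute from the feedback.
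By Dilworth's theorem, this distance is dominated by that of $w$ parallel paths with common endpoints.
The largest possible mean distance between two independent, identically distributed points of that space gives the constant $\lambda_w$.
The resulting rule is simple: in each coordinate, follow an exponential-weights learner with probability $\rho_w$, and otherwise toss a fair coin between $\bot$ and $\top$.

\subsection{Related work}
Gottschalk and Peis~\cite{Gottschalk2015} gave a $1/3$-approximation for submodular maximization on the bounded integer lattice.
Niazadeh, Roughgarden, and Wang~\cite{Niazadeh2020} reached $1/2$ on products of intervals by solving a zero-sum game in each coordinate.
Nakashima and Maehara~\cite{Nakashima2019} studied maximization on nondistributive lattices under diminishing-returns assumptions that we do not make.
Feige and Izsak~\cite{Feige2013} introduced the supermodular degree to measure limited complementarity in set functions.
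For submodular \emph{minimization} on products of nondistributive lattices, see \cite{Kuivinen2011,Thapper2012,Modular2026}.

For monotone $k$-submodular functions, Iwata, Tanigawa, and Yoshida~\cite{Iwata2016} obtained the ratio $k/(2k-1)$, Soma~\cite{Soma2019} attained it online, and Chen~\cite{Chen2026} recently proved it optimal.
For $k\ge2$ their label set has no greatest element, so our theorems neither imply nor follow from these results.

Several of our tools are borrowed.
The hybrid argument is that of double greedy~\cite{Buchbinder2015}, and the use of one learner per coordinate follows \cite{Roughgarden2018,Soma2019}.
Harvey, Liaw, and Soma~\cite{Harvey2020} used data-dependent regret bounds to obtain the rate $O(\sqrt{nT})$ for set functions, and we use the same idea.
On $\{0,1\}$ our sampling rule becomes Trevisan's rounding $\theta\mapsto1/4+\theta/2$~\cite{Trevisan1998}.
The derandomization follows Buchbinder and Feldman~\cite{Buchbinder2018}, and Section~\ref{sec:cluster} uses the learner of Hazan and Kale~\cite{Hazan2012}.
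Our query lower bound follows the hidden-partition method of \cite{Feige2011,Vondrak2013,Iwata2016}, with a one-sided cutoff as in \cite{Chen2026}.

\subsection{Organization}
Section~\ref{sec:pre} collects facts about posets and online learning.
Section~\ref{sec:main} solves the selection game and derives the main algorithm.
Section~\ref{sec:cluster} treats supermodular groups.
Section~\ref{sec:hard} proves the matching lower bounds.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$.
For a real function $r$ on a finite set, $\osc r=\max r-\min r$.
If $\theta$ is a probability distribution, then $r(\theta)$ is the mean of $r$ under $\theta$.
For a function of two variables, $d(\theta,p)$ is the mean under independent draws from $\theta$ and $p$.
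The point mass at $z$ is $\delta_z$, and the indicator vector of a set $S$ is $\mathbf 1_S$.
The bottom and top of $\caP$ are $\bbot$ and $\btop$, and we abbreviate
\begin{align*}
\bar f=\frac{f(\bbot)+f(\btop)}2 .
\end{align*}

\subsection{Posets and decreasing differences}
A map on a poset is \emph{isotone} if it preserves the order.
By Dilworth's theorem~\cite{Dilworth1950}, a finite poset of width at most $w$ can be partitioned into $w$ chains, some possibly empty.
The \emph{diamond} $M_w$ consists of $\bot$, $\top$, and $w$ pairwise incomparable \emph{atoms} $1,\dots,w$.

Property \eqref{eq:dd} is preserved by reversing the orders of all factors, and by composing $f$ with an isotone map in each coordinate.
By telescoping, it suffices to check \eqref{eq:dd} when $z'$ covers $z$ and $\by$ arises from $\bx$ by one covering step in another coordinate.
In other words, all mixed second differences along covering steps must be nonpositive.

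A function on a lattice is \emph{submodular} if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y$, and \emph{supermodular} if $-f$ is submodular.

\begin{lemma}[Topkis~\cite{Topkis1978}]\label{lem:topkis}
A function on a finite product of lattices is submodular if and only if it has decreasing differences and is submodular in each coordinate when the others are fixed.
\end{lemma}

\begin{lemma}[Edmonds~\cite{Edmonds1970}]\label{lem:edmonds}
Let $r$ be supermodular on the subsets of $U=\{e_1,\dots,e_m\}$.
Put $S_i=\{e_1,\dots,e_i\}$ and $v(e_i)=r(S_i)-r(S_{i-1})$.
Then $r(S)\le r(\emptyset)+\langle\bv,\mathbf 1_S\rangle$ for all $S\subseteq U$, with equality for $S=S_0,\dots,S_m$.
\end{lemma}

Applying this to $S=\{e:v(e)<0\}$ gives
\begin{align}\label{eq:l1}
\norm{\bv}_1=\langle\bv,\mathbf 1_U\rangle-2\langle\bv,\mathbf 1_S\rangle\le r(U)+r(\emptyset)-2r(S)\le2\osc r .
\end{align}

\subsection{Online linear optimization}
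We use two standard bounds.
Both hold for every sequence of rewards, and hence also when the rewards depend on the player's random draws.

\begin{theorem}[Exponential weights; see \cite{Cesa2006}]\label{thm:hedge}
Let $r_1,\dots,r_T$ be real functions on a finite set $P$, let $\eta>0$, and let $\theta_t(z)\propto\exp(\eta\sum_{s<t}r_s(z))$. Then
\begin{align*}
\max_{o\in P}\sum_{t\in[T]}\bigl(r_t(o)-r_t(\theta_t)\bigr)\le\frac{\ln\abs P}{\eta}+\frac\eta8\sum_{t\in[T]}(\osc r_t)^2 .
\end{align*}
\end{theorem}

\begin{theorem}[Online gradient ascent~\cite{Zinkevich2003}]\label{thm:ogd}
Let $\bv_1,\dots,\bv_T\in\bbR^m$ and $\eta>0$.
Let $\by_1$ be the center of $[0,1]^m$, and let $\by_{t+1}$ be the Euclidean projection of $\by_t+\eta\bv_t$ onto $[0,1]^m$. Then
\begin{align*}
\max_{\by\in[0,1]^m}\sum_{t\in[T]}\langle\bv_t,\by-\by_t\rangle\le\frac m{8\eta}+\frac\eta2\sum_{t\in[T]}\norm{\bv_t}_2^2 .
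\end{align*}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{No $\rho_w$-regret algorithm for bounded posets}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section $w\ge2$ is an upper bound on the width. Chains are covered by taking $w=2$.

\subsection{Poset selection game}
The \emph{selection game} on a bounded poset $P$ is played as follows.
In round $t$, the player fixes a distribution $p_t$ on $P$.
The adversary, who may be adaptive and randomized, chooses $b_t,c_t:P\to\bbR$ such that
\begin{align*}
b_t(\bot)=c_t(\top)=0,\qquad \osc b_t\le1,\qquad \osc c_t\le1,\qquad b_t-c_t\text{ is isotone}.
\end{align*}
Then $z_t$ is drawn from $p_t$ with fresh randomness, and the player gets access to $b_t$ and $c_t$.

The player's \emph{gain} is $h_t(z_t)$, where $h_t=b_t+c_t$.
The \emph{loss} against a comparator $o\in P$ is $\ell_t(o,z_t)$, which is measured by the worst hidden function compatible with the feedback:
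\begin{align}\label{eq:loss}
\ell_t(o,z)=\sup\bigl\{a(o)-a(z)\ :\ a\in\bbR^P,\ \text{$b_t-a$ and $a-c_t$ are isotone}\bigr\}.
\end{align}
We also put $\omega_t=\osc b_t+\osc c_t\le2$.

\begin{definition}\label{def:sel}
Let $\lambda\ge1$ and $D>0$.
A \emph{$\lambda$-selection algorithm with constant $D$} takes a parameter $\eta>0$, always satisfies $p_t(\bot),p_t(\top)\ge1/4$, and guarantees against every adversary that
\begin{align}\label{eq:sel}
\E\left[\max_{o\in P}\sum_{t\in[T]}\ell_t(o,z_t)-\frac\lambda2\sum_{t\in[T]}h_t(z_t)\right]\le\frac D\eta+\eta\,\E\left[\sum_{t\in[T]}\omega_t\right].
\end{align}
\end{definition}

\begin{theorem}\label{thm:selection}
Every bounded poset $P$ of width at most $w$ has a $\lambda_w$-selection algorithm with constant $\frac14\ln\abs P$.
\end{theorem}

We first study a single round and omit the index $t$.
The next three lemmas do not use the bounds on $\osc b$ and $\osc c$.
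Let
\begin{align*}
g=b-c+c(\bot),\qquad B=g(\top)=h(\bot)+h(\top).
\end{align*}
The function $g$ is isotone and $g(\bot)=0$, so $0\le g\le B$.
Moreover, $B=b(\top)+c(\bot)\le\omega$.
Define
\begin{align}
d(o,z)&=\begin{cases}
\abs{g(o)-g(z)}&\text{if $o$ and $z$ are comparable},\\
\min\{g(o)+g(z),\ 2B-g(o)-g(z)\}&\text{otherwise},
\end{cases}\label{eq:d}\\
u(o,z)&=\frac{h(o)-h(z)+d(o,z)}2 .\label{eq:u}
\end{align}
Note that $0\le d\le B$ and $d(o,\bot)+d(o,\top)=B$.
The first lemma eliminates the hidden function.

\begin{lemma}\label{lem:lipschitz}
$\ell(o,z)\le u(o,z)$ for all $o,z\in P$.
\end{lemma}
\begin{proof}
Let $a$ be as in \eqref{eq:loss} and put $e=2a-h$.
Up to additive constants, $g-e=2(b-a)$ and $g+e=2(a-c)$, so both are isotone.
Hence $\abs{e(o)-e(z)}\le\abs{g(o)-g(z)}$ for comparable $o,z$.
For incomparable $o,z$, apply this bound twice, passing through $\bot$ or through $\top$.
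In either case $e(o)-e(z)\le d(o,z)$, which means $a(o)-a(z)\le u(o,z)$.
\end{proof}

The width enters only through the following estimate.

\begin{lemma}\label{lem:energy}
If $P$ has width at most $w$, where $w\ge2$, then $d(\theta,\theta)\le(1-1/w)B$ for every distribution $\theta$ on $P$.
\end{lemma}
\begin{proof}
Partition $P$ into chains $C_1,\dots,C_w$, and let $s=g-B/2$.
The second case of \eqref{eq:d} equals $B-\abs{s(o)+s(z)}$. We also have
\begin{align}\label{eq:abs}
\abs{s(o)-s(z)}+\abs{s(o)+s(z)}=2\max\{\abs{s(o)},\abs{s(z)}\}\le B .
\end{align}
Therefore $d\le d'$, where
\begin{align*}
d'(o,z)=\begin{cases}
\abs{s(o)-s(z)}&\text{if $o$ and $z$ lie in the same chain $C_i$},\\
B-\abs{s(o)+s(z)}&\text{otherwise}.
\end{cases}
\end{align*}

For $0<\tau<B/2$, define $\phi_\tau:P\to M_w$ as follows.
Send $z$ to $\top$ if $s(z)>\tau$, to $\bot$ if $s(z)<-\tau$, and otherwise to the atom $i$ with $z\in C_i$.
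Let $\dist$ be the graph distance in the Hasse diagram of $M_w$.
We claim that
\begin{align}\label{eq:layers}
d'(o,z)=\int_0^{B/2}\dist(\phi_\tau(o),\phi_\tau(z))\,d\tau .
\end{align}
Let $\tau_1\le\tau_2$ be the two numbers $\abs{s(o)}$ and $\abs{s(z)}$.
On $(0,\tau_1)$ the integrand is $0$ if $s(o)$ and $s(z)$ have the same sign, and $2$ otherwise.
On $(\tau_1,\tau_2)$ it is $1$.
Together these intervals contribute $\abs{s(o)-s(z)}$.
On $(\tau_2,B/2)$ the integrand is $0$ for elements of the same chain, and $2$ otherwise.
Now \eqref{eq:layers} follows from \eqref{eq:abs}.

Fix $\tau$.
Let the image of $\theta$ under $\phi_\tau$ have masses $q_\bot,q_\top,q_1,\dots,q_w$, and put $m=\sum_{i\in[w]}q_i$.
The mean distance between two independent samples is
\begin{align*}
4q_\bot q_\top+2m(1-m)+2\Bigl(m^2-\sum_{i\in[w]}q_i^2\Bigr)
&\le(1-m)^2+2m(1-m)+2\Bigl(1-\frac1w\Bigr)m^2\\
&=1+\Bigl(1-\frac2w\Bigr)m^2\le2-\frac2w .
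\end{align*}
Integrating over $\tau$ proves the lemma.
\end{proof}

We can now answer any distribution of comparators, and the answer does not depend on the adversary's move.

\begin{lemma}\label{lem:response}
Suppose that $d(\theta,\theta)\le(1-1/w)B$, and let
\begin{align}\label{eq:p}
p=\rho_w\theta+\frac{1-\rho_w}2(\delta_\bot+\delta_\top).
\end{align}
Then $u(\theta,p)\le\frac{\lambda_w}2h(p)$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_w$ and $\rho=\rho_w$, so that $1-\rho=\lambda\rho$ and $1-1/w=\lambda^2/2$. We have
\begin{align*}
h(p)=\rho h(\theta)+(1-\rho)\frac B2,\qquad d(\theta,p)=\rho\,d(\theta,\theta)+(1-\rho)\frac B2 .
\end{align*}
Consequently,
\begin{align*}
2u(\theta,p)=(1-\rho)h(\theta)+\rho\,d(\theta,\theta)\le\lambda\rho h(\theta)+\rho\lambda^2\frac B2=\lambda h(p). &\qedhere
\end{align*}
\end{proof}

It remains to learn $\theta$, which Algorithm~\ref{alg:selection} does with exponential weights.

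\begin{algorithm}[ht]
\caption{A $\lambda_w$-selection algorithm for a bounded poset}\label{alg:selection}
\begin{algorithmic}[1]
\REQUIRE a bounded poset $P$ of width at most $w$, and $\eta>0$.
\FOR{$t\in[T]$}
\STATE Let $\theta_t(o)\propto\exp\bigl(4\eta\sum_{s<t}u_s(o,z_s)\bigr)$ for $o\in P$.
\STATE Form $p_t$ from $\theta_t$ by \eqref{eq:p}, and draw $z_t$ from $p_t$.
\STATE Read $b_t$ and $c_t$, and compute $u_t(\cdot,z_t)$ by \eqref{eq:d} and \eqref{eq:u}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Since $\rho_w\le1/2$, we have $p_t(\bot),p_t(\top)\ge1/4$.
Moreover, $\osc u_t(\cdot,z_t)\le(\osc h_t+B_t)/2\le\omega_t$ and $\omega_t^2\le2\omega_t$.
By Lemma~\ref{lem:lipschitz} and Theorem~\ref{thm:hedge} with learning rate $4\eta$, every run satisfies
\begin{align*}
\max_{o\in P}\sum_{t\in[T]}\ell_t(o,z_t)\le\sum_{t\in[T]}u_t(\theta_t,z_t)+\frac{\ln\abs P}{4\eta}+\eta\sum_{t\in[T]}\omega_t .
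\end{align*}
Given the earlier rounds and $(b_t,c_t)$, the label $z_t$ has distribution $p_t$.
Hence the conditional expectation of $u_t(\theta_t,z_t)-\frac{\lambda_w}2h_t(z_t)$ is nonpositive, by Lemmas~\ref{lem:energy} and~\ref{lem:response}.
Taking expectations gives \eqref{eq:sel}.
\end{proof}

\subsection{Main algorithm}
Algorithm~\ref{alg:main} runs one selection algorithm per coordinate.
For $\bx\in\caP$, write $\bx_{<j}$ and $\bx_{>j}$ for its entries before and after the $j$th.
The feedback for coordinate $j$ is
\begin{align}\label{eq:feedback}
\begin{split}
b^{(j)}(z)&=f(\bx_{<j},z,\bbot_{>j})-f(\bx_{<j},\bot,\bbot_{>j}),\\
c^{(j)}(z)&=f(\bx_{<j},z,\btop_{>j})-f(\bx_{<j},\top,\btop_{>j}).
\end{split}
\end{align}
By \eqref{eq:dd}, $b^{(j)}-c^{(j)}$ is isotone.
We attach the superscript $(j)$ to all quantities derived from this pair.

\begin{algorithm}[ht]
\caption{Online maximization with decreasing differences}\label{alg:main}
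\begin{algorithmic}[1]
\REQUIRE $\lambda$-selection algorithms $\caA_j$ on $P_j$ with constants $D_j$ ($j\in[n]$).
\STATE Let $D=\sum_jD_j$, and start every $\caA_j$ with $\eta=\sqrt{D/(16T)}$.
\FOR{$t\in[T]$}
\STATE Independently for each $j\in[n]$, let $\caA_j$ draw $x_t(j)\in P_j$.
\STATE Play $\bx_t$ and obtain the oracle for $f_t$.
\STATE For each $j\in[n]$, give $\caA_j$ access to \eqref{eq:feedback} with $f=f_t$ and $\bx=\bx_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f_t:\caP\to[0,1]$ $(t\in[T])$ have decreasing differences and be chosen by an adaptive adversary.
With $\rho=1/(1+\lambda)$, Algorithm~\ref{alg:main} satisfies
\begin{align}\label{eq:main}
\E\left[\rho\max_{\bo\in\caP}\sum_{t\in[T]}f_t(\bo)+(1-\rho)\sum_{t\in[T]}\bar f_t-\sum_{t\in[T]}f_t(\bx_t)\right]\le4\sqrt{DT}.
\end{align}
\end{theorem}

The proof uses two lemmas.
The first is the hybrid argument, and the second shows that the expected total size of the feedback is bounded independently of $n$.

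\begin{lemma}\label{lem:hybrid}
If $f:\caP\to\bbR$ has decreasing differences, then for all $\bo,\bx\in\caP$,
\begin{align*}
f(\bo)+\lambda\bar f-(1+\lambda)f(\bx)\le\sum_{j\in[n]}\Bigl(\ell^{(j)}(o(j),x(j))-\frac\lambda2h^{(j)}(x(j))\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
Let $a^{(j)}(z)=f(\bx_{<j},z,\bo_{>j})$.
Since $\bbot\le\bo\le\btop$, both $b^{(j)}-a^{(j)}$ and $a^{(j)}-c^{(j)}$ are isotone by \eqref{eq:dd}. Therefore
\begin{align*}
f(\bo)-f(\bx)=\sum_{j\in[n]}\bigl(a^{(j)}(o(j))-a^{(j)}(x(j))\bigr)\le\sum_{j\in[n]}\ell^{(j)}(o(j),x(j)).
\end{align*}
The sums $\sum_jb^{(j)}(x(j))$ and $\sum_jc^{(j)}(x(j))$ telescope to $f(\bx)-f(\bbot)$ and $f(\bx)-f(\btop)$.
Thus $\sum_jh^{(j)}(x(j))=2f(\bx)-2\bar f$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $f:\caP\to[0,1]$ have decreasing differences.
Let $\bx$ have independent entries, each taking each of the values $\bot$ and $\top$ with probability at least $1/4$.
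Then $\E[\sum_j\omega^{(j)}]\le16$.
\end{lemma}
\begin{proof}
Let $y(j)$ maximize $b^{(j)}$ if $x(j)=\top$, and let $y(j)=\bot$ otherwise.
Then $\by\le\bx$.
Move from $\bbot$ to $\by$, changing the coordinates in the order $1,\dots,n$.
When the $j$th is changed, the others equal $(\by_{<j},\bbot_{>j})\le(\bx_{<j},\bbot_{>j})$.
Hence \eqref{eq:dd} gives
\begin{align*}
\sum_{j:\,x(j)=\top}\max b^{(j)}\le f(\by)-f(\bbot)\le1 .
\end{align*}
Next, let $y'(j)$ minimize $b^{(j)}$ if $x(j)=\bot$, and let $y'(j)=x(j)$ otherwise.
Then $\by'\ge\bx$.
Move from $\bx$ to $\by'$ in the same order.
The other coordinates now equal $(\by'_{<j},\bx_{>j})\ge(\bx_{<j},\bbot_{>j})$, so
\begin{align*}
\sum_{j:\,x(j)=\bot}\bigl(-\min b^{(j)}\bigr)\le f(\bx)-f(\by')\le1 .
\end{align*}
The numbers $\max b^{(j)}$ and $-\min b^{(j)}$ are nonnegative because $b^{(j)}(\bot)=0$.
They depend only on $\bx_{<j}$, so they are independent of $x(j)$.
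Taking expectations in the two displays yields $\E[\sum_j\osc b^{(j)}]\le8$.
Reversing all orders exchanges $b^{(j)}$ and $c^{(j)}$, so the same bound holds for $c^{(j)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The feedback to $\caA_j$ in round $t$ is determined by $f_t$ and the first $j-1$ entries of $\bx_t$.
Given the earlier rounds, it is independent of $x_t(j)$.
Thus $\caA_j$ faces a legal adversary, and \eqref{eq:sel} applies.

Sum Lemma~\ref{lem:hybrid} over $t$ and maximize over $\bo$.
The maximum on the right separates over the coordinates.
By \eqref{eq:sel} and Lemma~\ref{lem:osc}, applied conditionally in each round,
\begin{align*}
\E\left[\max_{\bo\in\caP}\sum_{t\in[T]}\bigl(f_t(\bo)+\lambda\bar f_t-(1+\lambda)f_t(\bx_t)\bigr)\right]\le\frac D\eta+16\eta T=8\sqrt{DT}.
\end{align*}
Multiplying by $\rho\le1/2$ proves the theorem.
\end{proof}

Theorems~\ref{thm:selection} and~\ref{thm:main} give the online guarantee.

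\begin{corollary}\label{cor:online}
Let $P_1,\dots,P_n$ be explicitly given bounded posets of width at most $w$.
For $[0,1]$-valued functions with decreasing differences on $\caP$, there is a polynomial-time online algorithm whose expected $\rho_w$-regret against an adaptive adversary is at most $2\sqrt{T\ln\abs\caP}$.
It makes at most $2\sum_j\abs{P_j}$ queries per round.
\end{corollary}

\begin{remark}
Adding a constant to $f_t$ changes neither the algorithm nor the left side of \eqref{eq:main}.
Hence the corollary holds whenever $\osc f_t\le1$ and $f_t(\bbot)+f_t(\btop)\ge0$, even if $f_t$ is negative elsewhere.
\end{remark}

\subsection{A deterministic offline algorithm}
Offline, the same lemmas give the ratio $\rho_w$ without an additive error.

\begin{theorem}\label{thm:offline}
Let $P_1,\dots,P_n$ be explicitly given bounded posets of width at most $w$, and let $f:\caP\to\mathbb Q$ have decreasing differences.
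A deterministic algorithm finds $\bx$ with
\begin{align*}
f(\bx)\ge\rho_w\max f+(1-\rho_w)\bar f
\end{align*}
in time polynomial in $\sum_j\abs{P_j}$ and the bit length of the values of $f$.
\end{theorem}
\begin{proof}
We build a distribution of small support, one coordinate at a time, as in \cite{Buchbinder2018}.
Suppose that $\mu$ is the current distribution on prefixes of length $j-1$.
Each prefix $s\in\supp\mu$ determines the feedback \eqref{eq:feedback}, and hence functions $h_s$ and $u_s$.
By Lemmas~\ref{lem:energy} and~\ref{lem:response} and the minimax theorem, there is a distribution $p_s$ with $u_s(o,p_s)\le\frac{\lambda_w}2h_s(p_s)$ for all $o\in P_j$.
Consider the linear program
\begin{align*}
\text{minimize}\quad&v-\frac{\lambda_w}2\sum_{s,z}\mu'(s,z)h_s(z)\\
\text{subject to}\quad&\sum_{s,z}\mu'(s,z)u_s(o,z)\le v\quad(o\in P_j),\\
&\sum_z\mu'(s,z)=\mu(s)\quad(s\in\supp\mu),\qquad\mu'\ge0 .
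\end{align*}
The choice $\mu'(s,z)=\mu(s)p_s(z)$ shows that its optimum is nonpositive.
An optimal vertex has $\abs{\supp\mu'}\le\abs{\supp\mu}+\abs{P_j}$, and we take this $\mu'$ as the next distribution.

The final distribution has at most $1+\sum_j\abs{P_j}$ points, and its marginals on prefixes are the earlier distributions.
Let $\bo$ maximize $f$.
By Lemma~\ref{lem:lipschitz} and the linear programs, every summand on the right of Lemma~\ref{lem:hybrid} has nonpositive expectation for $\lambda=\lambda_w$.
The best point in the support therefore satisfies the claim.

The constraint matrices are rational, and their entries do not involve the probabilities $\mu(s)$.
By Cramer's rule, the bit length of a common denominator of $\mu$ grows by only an additive polynomial in each step.
Since $\lambda_w^2$ is rational, distinct objective values at vertices differ by at least $2^{-\mathrm{poly}}$.
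Hence polynomially many digits of $\lambda_w$ suffice to find an optimal vertex.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Online maximization with supermodular groups}\label{sec:cluster}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Lemma~\ref{lem:response} gives the ratio $1/2$ whenever the learner's distribution is supported on a chain, even if the poset is very wide.
We now exploit this for exponentially large factors.

Let $V$ be partitioned into known nonempty groups $V_1,\dots,V_n$.
Call $f:2^V\to\bbR$ \emph{clustered} if, for distinct $e,e'\notin S$, the quantity
\begin{align*}
f(S\cup\{e,e'\})-f(S\cup\{e\})-f(S\cup\{e'\})+f(S)
\end{align*}
is nonnegative when $e$ and $e'$ lie in the same group, and nonpositive otherwise.
Singleton groups give the submodular functions, and a single group gives the supermodular functions.
A clustered function has decreasing differences on $\prod_j2^{V_j}$ and is supermodular in each coordinate.

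The \emph{supermodular selection game} is the game on $P=2^U$ in which $b_t$ and $c_t$ must be supermodular, and the supremum in \eqref{eq:loss} ranges only over supermodular $a$.

\begin{lemma}\label{lem:cluster}
The supermodular selection game on $2^U$ has a $1$-selection algorithm with constant $\abs U/8$.
It runs in time polynomial in $\abs U$ and evaluates $b_t$ and $c_t$ at $O(\abs U)$ sets per round.
\end{lemma}
\begin{proof}
Let $m=\abs U$.
The algorithm maintains $\by_t\in[0,1]^U$ as in Theorem~\ref{thm:ogd}.
In round $t$, sort $U$ so that $y_t(e_1)\ge\dots\ge y_t(e_m)$, and let $S_i=\{e_1,\dots,e_i\}$.
Define $\theta_t(S_i)=y_t(e_i)-y_t(e_{i+1})$ for $0\le i\le m$, with the conventions $y_t(e_0)=1$ and $y_t(e_{m+1})=0$.
The mean indicator vector under $\theta_t$ is $\by_t$.
Draw $z_t$ from
\begin{align*}
p_t=\tfrac12\theta_t+\tfrac14(\delta_\emptyset+\delta_U).
\end{align*}
Thus $z_t$ is one of $S_0,\dots,S_m$.
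After the feedback arrives, define
\begin{align*}
r_t(o)=b_t(o\cup z_t)+c_t(o\cap z_t)-h_t(z_t)\qquad(o\subseteq U),
\end{align*}
and update $\by_t$ with the vector $v_t(e_i)=r_t(S_i)-r_t(S_{i-1})$.
We need three properties of $r_t$.

First, $\ell_t(o,z_t)\le r_t(o)$.
Indeed, a supermodular $a$ as in \eqref{eq:loss} satisfies
\begin{align*}
a(o)-a(z_t)&\le\bigl(a(o\cup z_t)-a(z_t)\bigr)+\bigl(a(o\cap z_t)-a(z_t)\bigr)\\
&\le\bigl(b_t(o\cup z_t)-b_t(z_t)\bigr)+\bigl(c_t(o\cap z_t)-c_t(z_t)\bigr).
\end{align*}

Second, $r_t(o)=u_t(o,z_t)$ whenever $o$ and $z_t$ are comparable.
Both sides equal $b_t(o)-b_t(z_t)$ if $o\supseteq z_t$, and $c_t(o)-c_t(z_t)$ if $o\subseteq z_t$.
In particular, $r_t(\theta_t)=u_t(\theta_t,z_t)$.

Third, $r_t$ is supermodular, because $o\mapsto o\cup z_t$ and $o\mapsto o\cap z_t$ preserve unions and intersections.
Lemma~\ref{lem:edmonds} therefore gives $r_t(o)-r_t(\theta_t)\le\langle\bv_t,\mathbf 1_o-\by_t\rangle$, and \eqref{eq:l1} gives $\norm{\bv_t}_1\le2\omega_t$.
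Each entry of $\bv_t$ is a difference of two values of $b_t$ or of two values of $c_t$.
Hence $\norm{\bv_t}_\infty\le1$ and $\norm{\bv_t}_2^2\le2\omega_t$.

These properties and Theorem~\ref{thm:ogd} show that every run satisfies
\begin{align*}
\max_{o\subseteq U}\sum_{t\in[T]}\ell_t(o,z_t)\le\sum_{t\in[T]}u_t(\theta_t,z_t)+\frac m{8\eta}+\eta\sum_{t\in[T]}\omega_t .
\end{align*}
Apply Lemmas~\ref{lem:energy} and~\ref{lem:response} with $w=2$ to the bounded poset $\{S_0,\dots,S_m\}$.
They give $u_t(\theta_t,p_t)\le\frac12h_t(p_t)$.
Taking expectations yields \eqref{eq:sel} with $\lambda=1$.
\end{proof}

\begin{theorem}\label{thm:cluster}
For functions $f_t:2^V\to[0,1]$ that are clustered with respect to a common known partition, there is an online algorithm whose expected $1/2$-regret against an adaptive adversary is at most $\sqrt{2\abs VT}$.
It uses $O(\abs V)$ queries and time polynomial in $\abs V$ per round.
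Offline, nonnegative clustered functions admit a randomized $(1/2-\varepsilon)$-approximation in time polynomial in $\abs V$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
For clustered $f$, the functions $a^{(j)},b^{(j)},c^{(j)}$ in the proof of Lemma~\ref{lem:hybrid} are supermodular.
That lemma, and hence Theorem~\ref{thm:main}, therefore holds for the supermodular selection game.
Lemma~\ref{lem:cluster} gives $\lambda=1$ and $D=\abs V/8$, which proves the online statement.

For the offline statement, compute $M=\max_j\max_{S\subseteq V_j}f(S)$ by submodular minimization~\cite{Grotschel1988}.
Decreasing differences and nonnegativity give
\begin{align*}
f(S)\le f(\emptyset)+\sum_{j\in[n]}\bigl(f(S\cap V_j)-f(\emptyset)\bigr)\le nM .
\end{align*}
If $M=0$, every set is optimal.
Otherwise, run the online algorithm on $f/(nM)$ for $T=\lceil2\abs Vn^2/\varepsilon^2\rceil$ rounds and return the best set played.
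Its expected value is at least $\frac12\max f-\varepsilon M\ge(\frac12-\varepsilon)\max f$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the ratios}\label{sec:hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
All our hard instances are built on diamonds and then transferred.
Let $P$ be a bounded poset with an antichain $\{z_1,\dots,z_w\}$, where $w\ge2$.
Define $\pi:P\to M_w$ by sending $z_i$ to the atom $i$, every element strictly above some $z_i$ to $\top$, and everything else to $\bot$.
This map is isotone and surjective, and it preserves $\bot$ and $\top$.
We apply it to vectors coordinatewise.

We will use the following identity, in which $\lambda\ge1$ and $\rho=1/(1+\lambda)$:
\begin{align}\label{eq:square}
m-\frac\lambda2m^2+\frac{(1-m)^2}{2\lambda}=\rho-\frac{\lambda^2-1}{2\lambda}(m-\rho)^2\le\rho .
\end{align}

\subsection{Value queries}
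\begin{theorem}\label{thm:oracle}
Let $P$ be a bounded poset of width $w\ge2$, and let $0<\varepsilon\le1/2$.
Consider the functions $f:P^n\to[0,1]$ with decreasing differences, $f(\bbot)=f(\btop)=0$, and $\max f\ge3/4$.
If a randomized algorithm makes at most $Q$ queries and has expected value at least $(\rho_w+\varepsilon)\max f$ on each of them, then
\begin{align*}
Q+1\ge\frac\varepsilon2\exp\Bigl(\frac{\varepsilon^2n}8\Bigr).
\end{align*}
\end{theorem}
\begin{proof}
By composing with $\pi$, we may assume that $P=M_w$.
Write $\lambda=\lambda_w$, $\rho=\rho_w$, $\kappa=1-1/w=\lambda^2/2$, and $\delta=\varepsilon/4$.
For $\bx\in M_w^n$, let $q_\bot$, $q_\top$, and $m$ be the fractions of entries that are $\bot$, $\top$, and atoms, respectively.
For a hidden vector $\sigma\in[w]^n$, put
\begin{align*}
\xi(\bx)=\frac{\abs{\{j:x(j)=\sigma(j)\}}}n-\frac mw ,
\end{align*}
and define
\begin{align}\label{eq:hard}
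f_0(\bx)=m-\frac\lambda2m^2+\frac2\lambda q_\bot q_\top,\qquad
f_\sigma(\bx)=f_0(\bx)+\frac2{\lambda^3}\bigl(\xi(\bx)-\delta\bigr)_+^2 .
\end{align}

\emph{Values.}
We have $f_0\ge0$ because $\lambda<2$.
Since $q_\bot q_\top\le(1-m)^2/4$, identity \eqref{eq:square} gives $f_0\le\rho$.
Since $\xi\le\kappa m$, the last term of $f_\sigma$ is at most $\lambda m^2/2$.
Hence $0\le f_\sigma\le m+(1-m)^2/(2\lambda)\le1$.
Also $f_\sigma(\bbot)=f_\sigma(\btop)=0$, and
\begin{align*}
f_\sigma(\sigma)=1-\frac\lambda2+\frac2{\lambda^3}(\kappa-\delta)^2\ge1-\frac{2\delta}\lambda\ge1-\frac\varepsilon2 .
\end{align*}

\emph{Decreasing differences.}
A covering step is either \emph{lower}, from $\bot$ to an atom, or \emph{upper}, from an atom to $\top$.
Consider covering steps in two distinct coordinates, and multiply all mixed second differences by $n^2$.
The mixed difference of $f_0$ is $-\lambda$ for two steps of the same kind, and $\lambda-2/\lambda$ for steps of different kinds.

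Suppose that the two steps change $\xi$ by $e/n$ and $e'/n$.
A lower step has $e\in\{\kappa,-1/w\}$, and an upper step has $e\in\{-\kappa,1/w\}$.
The function $(s-\delta)_+^2$ has a nondecreasing, $2$-Lipschitz derivative.
So the last term of $f_\sigma$ contributes at most $\frac4{\lambda^3}(ee')_+$.
For steps of the same kind, $ee'\le\kappa^2$ because $1/w\le\kappa$, and the contribution is at most $\lambda$.
For steps of different kinds, $ee'\le\kappa/w=\kappa(1-\kappa)$, and the contribution is at most $2/\lambda-\lambda$.
In both cases the total is nonpositive.

\emph{Hiding.}
Choose $\sigma$ uniformly at random.
For fixed $\bx$, the number $\xi(\bx)$ is the average of $n$ independent mean-zero variables, each confined to an interval of length $1$.
By Hoeffding's inequality, $f_\sigma(\bx)\ne f_0(\bx)$ with probability at most $e^{-2\delta^2n}$.

Fix the algorithm's random bits and run it on $f_0$, stopping it with an arbitrary output if it would exceed $Q$ queries.
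Its queries and output are at most $Q+1$ points, none of which depends on $\sigma$.
If $f_\sigma=f_0$ at all these points, then the run on $f_\sigma$ is identical and its output has value at most $\rho$.
Averaging over $\sigma$ and the random bits, we obtain
\begin{align*}
\rho+\frac\varepsilon2\le(\rho+\varepsilon)\Bigl(1-\frac\varepsilon2\Bigr)\le\rho+(Q+1)e^{-\varepsilon^2n/8}. &\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem:hard}
A chain has an isotone surjection onto $\{0,1\}$, so the optimality of $\rho_1=1/2$ follows from the exponential lower bound of \cite{Feige2011}.
The lower bounds also apply online.
Suppose that a player makes $\mathrm{poly}(n,T)$ queries and has expected $(\rho_w+\varepsilon)$-regret at most $\mathrm{poly}(n)T^{1-\gamma}$ for a constant $\gamma>0$.
Presenting the same hard function for polynomially many rounds and keeping the best play would give the ratio $\rho_w+\varepsilon/2$ with polynomially many queries, which is impossible.
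\end{remark}

\subsection{Submodular functions on distributive lattices}
For $w\ge2$, let $K_w$ be the grid $[w]\times[w]$ with a new least element $\bot$ and a new greatest element $\top$.
It is a distributive lattice of width $w$.
Let $\pi:K_w\to M_w$ be the map given by the antichain $\{(i,i'):i+i'=w+1\}$.
Define a penalty by $\psi(i,i')=(i+i'-w-1)^2$ and $\psi(\bot)=\psi(\top)=0$.

\begin{lemma}\label{lem:lift}
If $f:M_w^n\to[0,1]$ has decreasing differences, then
\begin{align*}
\tilde f(\bx)=f(\pi(\bx))-\sum_{j\in[n]}\psi(x(j))
\end{align*}
is submodular on $K_w^n$.
Moreover, $\tilde f\le f\circ\pi$, and $\tilde f$ has the same maximum as $f$ and the same values at $\bbot$ and $\btop$.
\end{lemma}
\begin{proof}
The function $f\circ\pi$ has decreasing differences, and the penalty does not affect \eqref{eq:dd}.
By Lemma~\ref{lem:topkis}, it remains to check submodularity for two incomparable values $z,z'$ of one coordinate.
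Both lie in the grid, say $z=(i,i')$ and $z'=(k,k')$ with $i<k$ and $i'>k'$. Then
\begin{align*}
\psi(z\vee z')+\psi(z\wedge z')-\psi(z)-\psi(z')=2(k-i)(i'-k')\ge2 .
\end{align*}
The $[0,1]$-valued function $f\circ\pi$ violates the submodular inequality by at most $2$, so $\tilde f$ satisfies it.
The other assertions hold because $\psi\ge0$, and $\psi$ vanishes on $\bot$, $\top$, and the antichain.
\end{proof}

\begin{theorem}\label{thm:lattice}
Let $w\ge2$.
For submodular functions on $K_w^n$ that vanish at $\bbot$ and $\btop$ but may take negative values, the ratio $\rho_w$ is attainable in polynomial time.
For fixed $\varepsilon\in(0,1/2]$, the ratio $\rho_w+\varepsilon$ requires $2^{\Omega(n)}$ queries, even for randomized algorithms.
\end{theorem}
\begin{proof}
The algorithm is that of Theorem~\ref{thm:offline}, which applies by Lemma~\ref{lem:topkis}.
Conversely, a query to $\tilde f$ can be answered with one query to $f$.
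By Lemma~\ref{lem:lift}, applying $\pi$ to a solution for $\tilde f$ gives a solution for $f$ with at least the same ratio.
Theorem~\ref{thm:oracle} now gives the lower bound.
\end{proof}

\subsection{Explicit pairwise functions}
The limiting constant is also a computational threshold when the whole objective is given as input.
We use two standard results about two-prover one-round games.
Such a game consists of a distribution on pairs of questions and, for each pair, a set of accepted pairs of answers from an alphabet $\Sigma$.
Its \emph{value} is the largest acceptance probability when each prover sees only its own question.
\begin{itemize}
\item By the PCP theorem~\cite{Arora1998a,Arora1998b}, there are fixed $\Sigma$ and $\gamma>0$ for which it is NP-hard to distinguish value $1$ from value at most $1-\gamma$.
\item By Raz's theorem~\cite{Raz1998}, the $k$-fold parallel repetition of a game of value at most $1-\gamma'$ has value at most $\beta^k$, where $\beta<1$ depends only on $\gamma'>0$ and $\abs\Sigma$.
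\end{itemize}

\begin{theorem}\label{thm:np}
For every $\varepsilon>0$ there is $w$ such that the ratio $\sqrt2-1+\varepsilon$ is NP-hard to attain for each of the following classes of explicit sums of functions of at most two variables:
\begin{enumerate}
\item sums of nonnegative functions with decreasing differences, on $M_w^n$;
\item sums of submodular functions that vanish at the bottom and the top, on $K_w^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a rational $\delta$ with $0<\delta<\min\{\varepsilon,1\}/11$.
We first construct a game whose two questions are almost independent.

Take a game from the PCP theorem with disjoint question sets, and exchange the provers with probability $1/2$.
This gives a symmetric distribution $\mu_0$ on $U\times U$, where $U$ is the union of the question sets. Call its marginal $\nu_0$.
In the yes case, a single labeling $U\to\Sigma$ is always accepted.
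In the no case, the value is still at most $1-\gamma$.

Now draw the questions from $\delta\mu_0+(1-\delta)\nu_0\otimes\nu_0$, and accept automatically outside the support of $\mu_0$.
The value in the no case is at most $1-\delta\gamma$.
Repeat this game $k$ times in parallel, with $k$ a constant large enough to reduce that value to at most $\delta$.
Let $\mu$ be the resulting distribution on $U^k\times U^k$ and $\nu$ its marginal.

Before repetition, the transition operator from one question to the other is self-adjoint on $L^2(\nu_0)$ and has norm at most $\delta$ on mean-zero functions.
The eigenvalues of its $k$th tensor power are products of its eigenvalues, so the same bound holds after repetition. Therefore
\begin{align}\label{eq:mixing}
\abs{\mu(A\times A')-\nu(A)\nu(A')}\le\delta\qquad(A,A'\subseteq U^k).
\end{align}

Take one variable for each element of $U^k$, and identify the atoms with $\Sigma^k$, so that $w=\abs\Sigma^k$.
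Choose a rational $\zeta\in[1,2]$ with $\abs{\zeta-\sqrt2}\le\delta$.
For questions $s,s'$, define $\varphi_{s,s'}:M_w^2\to[0,2]$ by the table
\begin{align*}
\begin{array}{c|ccc}
&\bot&\text{atom }i'&\top\\\hline
\bot&0&1&\zeta\\
\text{atom }i&1&2-\zeta+\zeta\,\chi_{s,s'}(i,i')&1\\
\top&\zeta&1&0
\end{array}
\end{align*}
where $\chi_{s,s'}(i,i')\in\{0,1\}$ indicates acceptance.
The mixed second difference is $\zeta(\chi-1)$ for two covering steps of the same kind, and $-\zeta\chi$ for steps of different kinds.
So $\varphi_{s,s'}$ has decreasing differences.
Let
\begin{align*}
f(\bx)=\sum_{s,s'}\mu(s,s')\,\frac{\varphi_{s,s'}(x(s),x(s'))}2 .
\end{align*}
Terms with $s=s'$ depend on one variable and satisfy \eqref{eq:dd} trivially.
The instance has polynomial size, and $\max f=1$ in the yes case.

In the no case, fix $\bx$.
Let $q_\bot$, $q_\top$, and $m$ be the $\nu$-measures of the variables set to $\bot$, to $\top$, and to atoms.
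The atoms of $\bx$ extend to a strategy for both provers, so the terms containing $\chi$ contribute at most $\delta$ to $f(\bx)$.
The rest of $\varphi_{s,s'}/2$ is a constant in $[0,1]$ on each of the nine cells of the table.
Apply \eqref{eq:mixing} to each cell, and then replace $\zeta$ by $\sqrt2$ at a further cost of at most $\delta$. This gives
\begin{align*}
f(\bx)\le m-\frac{\sqrt2}2m^2+\sqrt2\,q_\bot q_\top+11\delta\le\sqrt2-1+11\delta<\sqrt2-1+\varepsilon,
\end{align*}
where the second inequality uses $q_\bot q_\top\le(1-m)^2/4$ and \eqref{eq:square} with $\lambda=\sqrt2$.
This proves the first statement.

For the second, apply Lemma~\ref{lem:lift} to each term $\varphi_{s,s'}/2$, viewed as a function of its one or two distinct variables.
The weighted sum of the lifted terms is at most $f\circ\pi$, with equality when all penalties vanish.
It therefore has the same maximum as $f$.
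\end{proof}

\end{document}
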